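# How Many Actions Must an Optimal Long-term Average Control of a Diffusion Mix?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The long-term average control of a possibly degenerate diffusion in $\mathbb R^d$ is considered under $m$ soft constraints, with continuous coefficients, an inf-compact cost that dominates them, a finite value and a free initial distribution. No convexity is assumed. It is shown that some optimal stationary relaxed feedback control mixes at most $\max\{d(d+1)/2,\ d+m+1\}$ actions at each state. This number is exact for every $d$ and $m$: there is a problem with finitely many actions and $C^\infty$ data in which no optimal stationary solution uses fewer.**

## I. Introduction

This paper studies how much randomization is needed to control a diffusion optimally in the long run. The controlled generator is
$$Af(x,u)=\tfrac12\,a(x,u):D^2f(x)+b(x,u)\cdot\nabla f(x),\qquad x\in E=\mathbb R^d,\ u\in U,$$
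where $a:D^2f=\sum a_{ij}f_{x_ix_j}$. A relaxed solution consists of a state process $X$ and a $\mathscr P(U)$-valued process $\Lambda$ for which
$$f(X(t))-\int_0^t\!\int_U Af(X(s),u)\,\Lambda_s(du)\,ds$$
is a martingale whenever $f\in C_c^\infty(\mathbb R^d)$. The initial distribution is free. One minimizes
$$\limsup_{t\to\infty}\,t^{-1}\mathbb E\int_0^t\!\int_U c(X(s),u)\,\Lambda_s(du)\,ds, \tag{1}$$
requiring that the same average of $F_i$ be at most $\lambda_i$ for $i=1,\dots,m$.

Dufour and Stockbridge [9], adapting a condition of Haussmann and Lepeltier [12], obtain an optimal strict feedback control when the set of attainable coefficients and cost rates is closed and convex. Without convexity, the optimal feedback control may have to randomize. We ask over how many actions.

The standard answer comes from Carathéodory's theorem. Applied to $(a,b,c,F_1,\dots,F_m)$ at each state, it gives $d(d+3)/2+m+2$ actions. Bahlali, Mezerdi and Mezerdi [4] use this argument on a finite horizon, with $d^2+d+2$ actions. Far smaller numbers are known for other models. For unconstrained drift control of a nondegenerate diffusion, one action suffices under the hypotheses of [3, Chapter 3]. For discounted Markov decision processes, $m+1$ actions suffice [10], and Dufour and Prieto-Rumeau [8] prove a similar bound for extreme occupation measures of absorbing models. We know of no earlier determination of the number for degenerate diffusions.

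We show that, for stationary solutions, the number is
$$N(d,m)=\max\Big\{\frac{d(d+1)}2,\ d+m+1\Big\}.$$
In contrast with Carathéodory's bound, the number of constraints is not added to the quadratic term. For $d\ge3$, the first $(d+1)(d-2)/2$ constraints do not raise the worst case at all. On the other hand, the quadratic term cannot be removed, even for smooth problems without constraints.

Sections I-A and I-B give the hypotheses and the main theorem. Section II proves the upper bound in a form that depends on the rank of the noise. Section III constructs problems attaining it.

### A. Formulation

Let $d\ge1$ and $m\ge0$, and let $U$ be a complete separable metric space.

*Condition 1.1:*

(i) $a$ and $b$ are continuous on $E\times U$, and $a$ is symmetric and positive semi-definite.

(ii) $c,F_1,\dots,F_m:E\times U\to[0,\infty]$ are lower semi-continuous, and $\{c\le t\}$ is compact for each $t<\infty$.

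(iii) $|a|+|b|\le C(1+c^\beta)$ for some $C<\infty$ and $0<\beta<1$.

(iv) Some relaxed solution meets the constraints at finite cost.

### B. The Linear Program and the Main Result

By [9, Theorem 1.4], which rests on [14] and [15], the control problem has the same value as the linear program
$$\begin{cases}\text{Min.}&\int c\,d\mu\\ \text{S.t.}&\int Af\,d\mu=0,\quad f\in C_c^\infty(\mathbb R^d),\\ &\int F_i\,d\mu\le\lambda_i,\quad i=1,\dots,m,\\ &\mu\in\mathscr P(E\times U),\end{cases}\tag{2}$$
and the minimum is attained. Write $\mu(dx\times du)=\mu_E(dx)\eta(x,du)$. Each feasible $\mu$ of finite cost comes from a stationary solution $(X,\eta(X,\cdot))$ in which $X(t)$ has law $\mu_E$ [15]. Conversely, a stationary solution of finite cost that meets the constraints gives a feasible $\mu$. We therefore work with (2).

Let $N_\mu(x)\in\{1,2,\dots,\infty\}$ be the number of points in the support of $\eta(x,\cdot)$.

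*Theorem 1.2:* (a) Under Condition 1.1, some optimal $\mu$ satisfies $N_\mu\le N(d,m)$ $\mu_E$-a.e.

(b) For all $d\ge1$ and $m\ge0$ there is a problem satisfying Condition 1.1 in which every optimal $\mu$ has $\mu_E\{N_\mu\ge N(d,m)\}>0$. In this problem $U$ is finite, $a=\sigma\sigma'$, the functions $\sigma$ and $b$ are bounded together with all their derivatives, and $c$ and the $F_i$ are $C^\infty$.

Both parts use a result of Bogachev, Krylov and Röckner [5, Theorem 2.1].

*Theorem 1.3:* Let $\nu$ be a finite nonnegative measure on an open set $\Omega\subset\mathbb R^k$, and let $a\in L^1(\nu)$ be a symmetric, positive semi-definite matrix function. Suppose
$$\Big|\int a:D^2\varphi\,d\nu\Big|\le C(\sup|\varphi|+\sup|\nabla\varphi|),\qquad\varphi\in C_c^\infty(\Omega).$$
Then $(\det a)^{1/k}\nu$ has a density in $L^{k/(k-1)}_{\rm loc}(\Omega)$.

## II. Existence of an Optimal Control with Few Actions

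We begin with a selection lemma.

*Lemma 2.1:* Let $v$ be a $\mu$-integrable Borel vector function, and let $\mu_E(G)>0$. Suppose that, for each $x\in G$, $N_\mu(x)>k$ and $v(x,\cdot)$ lies $\eta(x,\cdot)$-a.e. in a linear space of dimension at most $k$. Then there are a Borel set $G'\subset G$ of positive measure and a bounded Borel function $h$, vanishing off $G'\times U$, such that
$$\int hv\,\eta(x,du)=0,\qquad \int h^2\,\eta(x,du)>0,\qquad x\in G'.$$

*Proof:* Since $U$ has a countable base, there are disjoint open sets $U_0,\dots,U_k$ with $\eta(x,U_j)>0$ for all $j$ and all $x$ in some $G'\subset G$ of positive measure. We may assume that $v(x,\cdot)$ is integrable for these $x$. The $k+1$ vectors $\int_{U_j}v\,\eta(x,du)$ are linearly dependent. Choose a unit vector of coefficients $(h_j(x))$ for such a dependence, Borel in $x$, and put $h=\sum h_j1_{G'\times U_j}$. ■

The next lemma handles the states at which the noise has full rank. These form only a measurable set, so elliptic estimates do not apply directly. The use of a weak type estimate at a Lebesgue point follows Allard's constancy lemma [1] and De Philippis and Rindler [6].

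*Lemma 2.2:* Let $\nu\in\mathscr P(\mathbb R^d)$ and $L=\frac12\bar a:D^2+\bar b\cdot\nabla$, with $\bar a,\bar b\in L^1(\nu)$ and $\bar a$ symmetric and positive semi-definite. Assume $\int Lf\,d\nu=0$ for all $f\in C_c^\infty$. If $f_n\in C_c^\infty$ and $Lf_n\to0$ in $L^1(\nu)$, then $\liminf_n|\nabla f_n|=0$ $\nu$-a.e. on $\{\det\bar a>0\}$.

*Proof:* Put $Q(f)=\langle\bar a\nabla f,\nabla f\rangle$. For $k\in\mathbb R$, apply the hypothesis to $\Theta(f_n)$, where $\Theta(0)=0$ and $\Theta'(t)=\arctan(t-k)$. This gives
$$\int\frac{Q(f_n)}{1+(f_n-k)^2}\,d\nu\le\pi\|Lf_n\|_{L^1(\nu)}.\tag{3}$$
Let $g=\arctan(f_n-k)$. By (3) and the chain rule, $Q(g)$ and $Lg$ tend to zero in $L^1(\nu)$, uniformly in $k$. By the Cauchy–Schwarz inequality, so does $\bar a\nabla g$. Moreover,
$$\int\big(gL\varphi+\varphi Lg+\langle\bar a\nabla g,\nabla\varphi\rangle\big)\,d\nu=\int L(\varphi g)\,d\nu=0,\qquad\varphi\in C_c^\infty.\tag{4}$$

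Suppose the conclusion fails. Let $\varrho$ be the density of the absolutely continuous part of $\nu$. By Theorem 1.3,
$$G=\{\varrho>0,\ \det\bar a>0,\ \liminf_n|\nabla f_n|>0\}$$
has positive Lebesgue measure. By Lebesgue differentiation, we can choose a density point $x_0\in G$ such that, with $M=\varrho(x_0)\bar a(x_0)$,
$$|\bar a\nu-M\,dx|(B_\rho(x_0))=o(\rho^d),\qquad(|\bar b|\nu)(B_\rho(x_0))=O(\rho^d).$$
Set $\tilde g(x)=g(x_0+\rho x)$. Rescaling (4) yields
$$M:D^2\tilde g=\sum_{|\alpha|\le2}\partial^\alpha\sigma_\alpha\quad\text{in }B_1.$$
Here the $\sigma_\alpha$ are signed measures on $B_1$ of total variation at most $\delta=\delta(\rho,n)$. This bound does not depend on $k$, and $\lim_{\rho\to0}\limsup_n\delta=0$.

Assume $\delta\le1$ and mollify this equation. Let $v$ be the convolution of the mollified right side with the fundamental solution of $M:D^2$. The Calderón–Zygmund weak $(1,1)$ inequality gives $\int_{B_1}|v|^{1/2}\le C\delta^{1/2}$. The difference $w$ between the mollified $\tilde g$ and $v$ solves $M:D^2w=0$ in $B_{3/4}$, and $\int_{B_{3/4}}|w|^{1/2}\le C$. The local maximum principle [11, Theorem 9.20] and the interior gradient estimate give $|\nabla w|\le C$ on $B_{1/4}$. Removing the mollification, we obtain for $\epsilon<1/4$ and $B=B_{\epsilon\rho}(x_0)$
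$$\frac1{|B|^2}\int_B\!\int_B|g(x)-g(x')|^{1/2}\,dx\,dx'\le C\big(\epsilon^{1/2}+\epsilon^{-d}\delta^{1/2}\big).\tag{5}$$

Choose $\epsilon$, and then $\rho$, so that $|G\cap B|>|B|/2$ and the right side of (5) is below $1/10$ for large $n$. Let $k=k_n$ be a median of $f_n$ on $B$. If $|f_n-k_n|>1$ on a fraction $t$ of $B$, the left side is at least $(t/2)(\pi/4)^{1/2}$. Hence $t\le1/4$.

By the definition of $G$, there are $\delta_0>0$ and $n_0$ such that $\inf_{n\ge n_0}\varrho\,Q(f_n)\ge\delta_0$ on at least half of $B$. The left side of (3) is therefore at least $\delta_0|B|/8$ for large $n$, a contradiction. ■

*Theorem 2.3:* Assume Condition 1.1, and let $\mu$ be an extreme point of the set of optimal measures for (2). Let $r(x)$ be the rank of $\bar a(x)=\int a(x,u)\,\eta(x,du)$. Then, for $\mu_E$-a.e. $x$,
$$N_\mu(x)\le\begin{cases}d+m+1&\text{if }\mu_E\{x\}>0,\\ \frac12r(x)(r(x)+1)+d&\text{if }\mu_E\{x\}=0\text{ and }r(x)<d,\\ \frac12d(d+1)&\text{if }\mu_E\{x\}=0\text{ and }r(x)=d.\end{cases}$$

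*Proof:* We use the duality between extremality and density due to Douglas [7]. Let $Y$ be the closure of $\{Af:f\in C_c^\infty\}$ in $L^1(\mu)$, and let $H\subset L^\infty(\mu)$ be its annihilator. Then
$$\operatorname{codim}Y=\dim H\le m+1.\tag{6}$$
Otherwise some nonzero $h\in H$ with $|h|\le1$ would be orthogonal to $1,F_1,\dots,F_m$. The measures $(1\pm h)\mu$ would be feasible. Their costs average to the optimal value, so both would be optimal, contrary to extremality.

*Atoms.* Let $\mu_E\{x_0\}>0$. Take $\varphi\in C_c^\infty$ equal to $|x|^2$ near $0$, use $f=\epsilon^2\varphi((x-x_0)/\epsilon)$ in (2), and let $\epsilon\to0$. Dominated convergence gives $\operatorname{tr}\bar a(x_0)=0$, so $a(x_0,\cdot)=0$ a.e. Thus $H$ contains each bounded function $1_{\{x_0\}}(x)h(u)$ with $\int hb\,\eta(x_0,du)=0$. These are $d$ linear conditions, so (6) gives $N_\mu(x_0)\le d+m+1$.

*Non-atoms of rank $r<d$.* For a.e. $u$, the matrix $a(x,u)$ vanishes on the kernel of $\bar a(x)$. Hence $(a,b)(x,\cdot)$ lies a.e. in a space of dimension $r(r+1)/2+d$. If the bound fails on a set of positive measure, apply Lemma 2.1 with $v=(a,b)$. Then $w(x)h(x,u)\in H$ for every bounded Borel $w$. As $G'$ contains no atoms, these functions form an infinite-dimensional space, contradicting (6).

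*Non-atoms of rank $d$.* If the bound fails on a set of positive measure, apply Lemma 2.1 with $v=a$. For $x\in G'$, the function $h(x,\cdot)$ is not a.e. constant, because it is nonzero, $\int ha\,d\eta=0$ and $\bar a\ne0$. Put $h_0=h-\int h\,d\eta$. The functions $w(x)h_0(x,u)$ again form an infinite-dimensional space, so by (6) a nonzero one belongs to $Y$.

Choose $f_n$ with $Af_n\to wh_0$ in $L^1(\mu)$. Integrating against $\eta$ and against $h\eta$ gives, in $L^1(\mu_E)$,
$$\int Af_n\,d\eta\to0,\qquad\Big(\int hb\,d\eta\Big)\cdot\nabla f_n\to w\int h_0^2\,d\eta.$$
Pass to a subsequence along which the second limit holds a.e. Then $\liminf|\nabla f_n|>0$ a.e. on $G'\cap\{w\ne0\}$. This contradicts Lemma 2.2 with $\nu=\mu_E$. ■

*Proof of Theorem 1.2(a):* The optimal set is nonempty, convex and, by Condition 1.1(ii), tight. It is weakly closed, since $c$ and the $F_i$ are lower semi-continuous and Condition 1.1(iii) makes each $Af$ uniformly integrable over it. It therefore has an extreme point. Apply Theorem 2.3, noting that $r(r+1)/2+d\le d(d+1)/2$ when $r\le d-1$. ■

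## III. Examples Attaining the Bound

EXAMPLE 3.1: AN EQUILIBRIUM WITH $d+m+1$ ACTIONS

Let $U=\{0,\dots,d+m\}$ and $a=0$. Let the drifts $b(0),\dots,b(d)$ be the vertices of a regular simplex centered at $0\in\mathbb R^d$, and let $b(u)=0$ for $u>d$. Put
$$c=|x|^2+1_{\{u\le d\}},\qquad F_i=1_{\{u=d+i\}},\qquad\lambda_i=\frac1{m+1}.$$
Every feasible measure costs at least $1/(m+1)$. Equality requires $\mu_E=\delta_0$ and mass $1/(m+1)$ on each $u>d$. The condition $\int Af\,d\mu=0$ then holds exactly when the remaining mass is spread equally over $0,\dots,d$. The unique optimal measure thus uses all $d+m+1$ actions.

EXAMPLE 3.2: A DIFFUSION THAT RECORDS ITS PAST

Fix $2\le r\le d-1$. In this example an $r$-dimensional diffusion repeatedly crosses a slab, and one further coordinate records the cells through which it has left. When the record looks biased, the controller must follow a prescribed pattern. Otherwise the controller is free on a Cantor set $S$. We will see that stationarity fixes the exit distribution of the free crossings, and that this distribution determines the mixture used on $S$.

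### A. Crossings of a Slab

Let $\mathbb T=(\mathbb R/\mathbb Z)^{r-1}$ and $D=\mathbb T\times[0,1]$, with points $x=(y,s)$. Let $S\subset[1/3,2/3]^r\subset D$ be a product of $r$ Cantor sets of positive length. Let the *cells* $B_1,B_2,\dots\subset\mathbb T$ enumerate all products of $r-1$ intervals of the form $(2^{-l},2^{1-l})$, $l\ge1$. They are disjoint and cover almost all of $\mathbb T$.

The constant-coefficient operators $\frac12a:D^2+b\cdot\nabla$ on $D$ form a space of dimension $q=r(r+3)/2$. Choose a basis $L_i=\frac12a_i:D^2+b_i\cdot\nabla$, $1\le i\le q$, with $L_1=\frac12\Delta$ and all coefficients within $\epsilon$ of those of $L_1$. The number $\epsilon>0$ will be taken small.

A *crossing of mass $\kappa\ge0$* consists of finite nonnegative measures $\nu_1,\dots,\nu_q$ on $D$ and $\omega,e$ on $\mathbb T$, with $\nu_2,\dots,\nu_q$ carried by $\mathbb T\times[1/4,3/4]$, such that for all $f\in C^\infty(D)$
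$$\sum_i\int L_if\,d\nu_i+\int\partial_sf(y,0)\,\omega(dy)=\int f(y,1)\,e(dy)-\kappa f(0,0).\tag{7}$$
This describes a diffusion that starts at $(0,0)$, is reflected at $s=0$ and leaves at $s=1$ with *exit measure* $e$.

*Lemma 3.1:* (i) A crossing has $e(\mathbb T)=\kappa$ and $\sum\nu_i(D)+\omega(\mathbb T)\le C\kappa$. Its exit measure has a real-analytic density.

(ii) Suppose two crossings have $\nu_i$ and $\nu_i'$ carried by $S$ for $i\ge2$, and $e(B_k)=e'(B_k)$ for all $k$. Then $\nu_i=\nu_i'$ on $S$ for every $i$.

*Proof:* (i) Take $f=1$, and then $f=\exp(s)$, for which $L_if\ge1/4$ when $\epsilon$ is small. This gives the first two assertions. Next, for $n\in\mathbb Z^{r-1}$, take
$$f=\chi(s)\exp\big(2\pi\sqrt{-1}\,n\cdot y+2\pi|n|(s-1)\big),$$
where $\chi$ is smooth, vanishes for $s\le3/4$ and equals one for $s\ge7/8$. The exponential is harmonic. So (7) bounds the Fourier coefficients of $e$ by $C\kappa(1+|n|)\exp(-\pi|n|/4)$, which proves analyticity.

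(ii) A real-analytic function on the circle that integrates to zero over each $(2^{-l},2^{1-l})$ has infinitely many zeros, so it vanishes. Applying this one coordinate at a time gives $e=e'$, and hence $\kappa=\kappa'$.

Extend $\nu_1-\nu_1'$ by zero to $s>1$. By (7) and Weyl's lemma, it is a harmonic function on $(\mathbb T\times(0,\infty))\setminus S$. This open set is connected because $r\ge2$. The function vanishes for $s>1$, hence throughout. Consequently
$$\sum_i\int_SL_if\,d(\nu_i-\nu_i')=0$$
for $f$ supported in the interior of $D$.

For a clopen subset $V$ of $S$, we may take $f$ equal to any polynomial near $V$ and to zero near $S\setminus V$. Clopen sets determine measures on $S$. Linear polynomials therefore give $\sum b_i(\nu_i-\nu_i')=0$ on $S$, and quadratic ones then give $\sum a_i(\nu_i-\nu_i')=0$ on $S$. The pairs $(a_i,b_i)$ are linearly independent, so the claim follows. ■

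We next define the prescribed patterns. For $j\ge12$, let $S_j$ be the closed $1/j$-neighborhood of $S$ in the maximum norm. It is a finite union of boxes. Put $\tau_j(y,s)=1+(\lfloor js\rfloor\bmod q)$ on $S_j$ and $\tau_j=1$ elsewhere in $D$. Let $R_{j,i}$ be the closure of $\{\tau_j=i\}$. A crossing *follows pattern $j$* if each $\nu_i$ is carried by $R_{j,i}$.

*Lemma 3.2:* For sufficiently small $\epsilon$ the following hold.

(i) For each $j$, some crossing $(\nu^j,\omega^j,e^j)$ of mass one follows pattern $j$. Every crossing of mass $\kappa$ that follows pattern $j$ has exit measure $\kappa e^j$.

(ii) These crossings can be chosen so that a subsequence converges weakly to a crossing $(\nu^*,\omega^*,e^*)$, with $\nu_i^*$ carried by $S$ for $i\ge2$. The measures $\nu_1^*,\dots,\nu_q^*$ have densities, all positive on a common set $S^*\subset S$ of positive Lebesgue measure.

*Proof:* Consider the problem
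$$L_{\tau_j(x)}f=-g\ \text{ in }D,\qquad\partial_sf(\cdot,0)=-\varphi_0,\qquad f(\cdot,1)=\varphi_1,\tag{8}$$
with $g\in L^{r+1}(D)$ and smooth $\varphi_0,\varphi_1$. With $L_1$ in place of $L_{\tau_j}$, it has a unique solution in $W^{2,r+1}(D)\subset C^1(D)$. A Neumann series gives the same for (8) when $\epsilon$ is small, uniformly in $j$. For zero boundary data, the two solution operators $L^{r+1}\to W^{2,r+1}$ differ in norm by at most $C\epsilon$.

By the strong maximum principle [11, Theorem 9.6] and Hopf's boundary lemma, nonnegative data give $f\ge0$. Hence
$$f(0,0)=\int g\varrho_j\,dx+\int\varphi_0\,d\omega^j+\int\varphi_1\,de^j$$
for some function $\varrho_j\ge0$ and nonnegative measures $\omega^j,e^j$. Moreover,
$$\|\varrho_j-\varrho\|_{L^{1+1/r}(D)}\le C\epsilon,\tag{9}$$
where $\varrho$ is the corresponding Green function of $L_1$. It is harmonic and positive inside $D$. The measures $\nu_i^j=1_{\{\tau_j=i\}}\varrho_j\,dx$ satisfy (7) with $\kappa=1$.

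Now take any crossing that follows pattern $j$. By Theorem 1.3, $\nu=\sum\nu_i$ has a density in $L^{r/(r-1)}_{\rm loc}$ inside $D$. The sets $R_{j,i}$ overlap only in a Lebesgue null set, so $\nu_i=1_{\{\tau_j=i\}}\nu$. Solve (8) with $g=\varphi_0=0$. The solution is harmonic off $S_j$ and smooth near $\partial D$. It can be approximated in $W^{2,r}$ by smooth functions that agree with it near $\partial D$, so it may be used in (7). This gives $\int\varphi_1\,de=\kappa f(0,0)=\kappa\int\varphi_1\,de^j$, proving (i).

By Lemma 3.1(i) and (9), a subsequence converges weakly to a crossing, with the densities converging weakly in $L^{1+1/r}$. Since $S_j\downarrow S$, the measure $\nu_i^*$ is carried by $S$ for $i\ge2$. Also $1_{\{\tau_j=i\}}\to1/q$ weak$^*$ in $L^\infty(S)$. Hence (9) gives
$$\|d\nu_i^*/dx-\varrho/q\|_{L^{1+1/r}(S)}\le C\epsilon,\qquad1\le i\le q.$$
As $\inf_S\varrho>0$, Chebyshev's inequality yields $S^*$ when $\epsilon$ is small. ■

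Fix such an $\epsilon$. Put $p^j(k)=e^j(B_k)$ and $p^*(k)=e^*(B_k)$. By Lemma 3.1(i), these are probability vectors on $\mathbb N=\{1,2,\dots\}$. Along the subsequence, $p^j\to p^*$ pointwise and hence in $\ell^1$. Pass to a further subsequence and relabel the patterns by $n\ge1$ so that
$$\|p^n-p^*\|_1\le2^{-n}.\tag{10}$$

### B. Tests on the Record

Let $\Sigma=\mathbb N^{\mathbb N}$ with the product topology. Let $T$ be the shift, and let $\theta_kz=(k,z_1,z_2,\dots)$. For a $T$-invariant probability $\Pi$, define the conditional law $p_\Pi$ of the next symbol by
$$\Pi(\theta_kC)=\int_Cp_\Pi(k|z)\,\Pi(dz),\qquad C\subset\Sigma\text{ Borel}.$$
The next lemma shows that prescribing $p_\Pi$ on a suitable open set determines it on the complement as well. Its proof uses Kingman's second moment argument for a queue [13].

*Lemma 3.3:* There are disjoint clopen sets $O_n\subset\Sigma$ with the following properties, where $O_*=\Sigma\setminus\bigcup O_n$.

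(i) Some invariant $\Pi$ satisfies
$$p_\Pi(\cdot|z)=p^n\quad\text{for $\Pi$-a.e. }z\in O_n,\ n\ge1.\tag{11}$$

(ii) Every invariant $\Pi$ satisfying (11) has $p_\Pi(\cdot|z)=p^*$ a.e. on $O_*$, and $\Pi(O_*)\ge1/2$.

*Proof:* Let $(C_n,k_n)$ list every pair of a cylinder set and a symbol infinitely often. Put $\epsilon_n=2^{1-n}$ and $M_n=2^{n+3}/\epsilon_n$, and choose integers $\ell_n\ge2(2+M_n)/\epsilon_n^2$.

Given $O_1,\dots,O_{n-1}$, let $g_n(\cdot|z)$ equal $p^i$ on $O_i$ for $i<n$, and $p^*$ elsewhere. Define
$$\xi_n(z)=1_{C_n}(Tz)\big(1_{\{z_1=k_n\}}-g_n(k_n|Tz)\big),$$
$$W_n(z)=\max_{0\le l\le\ell_n}\sum_{i=0}^{l-1}\big(\xi_n(T^iz)-\epsilon_n\big),\qquad O_n=\{W_n>M_n\}\setminus\bigcup_{i<n}O_i.$$
These functions are bounded and locally constant, so $O_n$ is clopen.

(i) The chain that moves from $z$ to $\theta_kz$ with probability $g_n(k|z)$ is Feller. By (10), the family $\{p^*,p^1,p^2,\dots\}$ is tight. So the laws of the chain are tight, coordinate by coordinate, and it has an invariant probability $\Pi_n$. This measure is $T$-invariant, with $p_{\Pi_n}=g_n$. The sequence $(\Pi_n)$ is tight for the same reason. For a cylinder $C$ and $n>i$,
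$$\Pi_n(\theta_k(C\cap O_i))=p^i(k)\,\Pi_n(C\cap O_i).$$
Both sets are clopen, so every limit point satisfies (11).

(ii) Put $h_n=1_{C_n}\big(p_\Pi(k_n|\cdot)-g_n(k_n|\cdot)\big)$. We have
$$0\le W_n\le(W_n\circ T+\xi_n-\epsilon_n)^+,\qquad|\xi_n-\epsilon_n|\le2.$$
Squaring, integrating and using invariance gives
$$\int W_n(\epsilon_n-h_n)\,d\Pi\le2.\tag{12}$$
The set $\{W_n>M_n\}$ lies in $\bigcup_{i\le n}O_i$, so $h_n\le\epsilon_n/2$ a.e. on it by (10) and (11). Elsewhere $W_nh_n\le M_n$. Therefore $\int W_n\,d\Pi\le2(2+M_n)/\epsilon_n$. Taking $l=\ell_n$ in the definition of $W_n$ also gives $\int W_n\,d\Pi\ge\ell_n(\int h_n\,d\Pi-\epsilon_n)$. Hence $\int h_n\,d\Pi\le2\epsilon_n$.

Let $g$ equal $p^i$ on each $O_i$ and $p^*$ on $O_*$. Then $|g-g_n|\le\epsilon_n/2$. Each pair $(C,k)$ recurs infinitely often, so
$$\int_C\big(p_\Pi(k|z)-g(k|z)\big)\,\Pi(dz)\le0$$
for all cylinders $C$ and all $k$. These integrals sum to zero over $k$, so each vanishes. Thus $p_\Pi=g$ a.e.

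It follows that $h_n\le\epsilon_n/2$ a.e. on all of $\Sigma$. Now (12) gives $\int W_n\,d\Pi\le4/\epsilon_n$, whence $\Pi(O_n)\le4/(\epsilon_nM_n)=2^{-n-1}$. Summing over $n$ completes the proof. ■

### C. The Control Problem

*Theorem 3.4:* Let $2\le r\le d-1$. There is an unconstrained problem satisfying Condition 1.1, with $U$ finite, $a=\sigma\sigma'$, $\sigma,b\in C_c^\infty$ and $c\in C^\infty$, that has the following property. For every optimal $\mu$, there is a set of non-atoms of positive $\mu_E$-measure on which $\bar a$ has rank $r$ and $N_\mu=r(r+1)/2+d$.

*Proof:* *Step 1: the data.* We first work on $\mathcal M=\mathbb T\times(\mathbb R/5\mathbb Z)\times\mathbb R^{d-r}$, with points $(y,s,z)$. Regard $\mathbb R$ as the first axis of $\mathbb R^{d-r}$, and write $\partial_z$ for the derivative along it.

The maps $\theta_k(z)=4^{-k}(1+z)$ send $[0,1]$ onto disjoint intervals. The map $(k_1,k_2,\dots)\mapsto\lim\theta_{k_1}\circ\dots\circ\theta_{k_n}(0)$ identifies $\Sigma$ homeomorphically with a subset of $[0,1]$, and the two meanings of $\theta_k$ agree. The closure $K$ of this subset is compact and totally disconnected.

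Each action is specified by its generator. Let $v_0,\dots,v_{d-r}$ be the vertices of a regular simplex centered at $0\in\mathbb R^{d-r}$. The *diffusive actions* are $L_i$ for $i<q$, said to have type $i$, and $L_q+v_l\cdot\nabla_z$ for $0\le l\le d-r$, all of type $q$. Their number is
$$q+d-r=\tfrac12r(r+1)+d.$$
The remaining actions are $\partial_s$, $\partial_s\pm\partial_z$, and $\partial_s+v\cdot\nabla_y$ for $v\in\{-1,1\}^{r-1}$.

Let $\Gamma\subset\mathcal M\times U$ be the closure of the following set of state–action pairs, in which $z$ ranges over $\Sigma$.

- *Prescribed crossings.* For $z\in O_n$: the actions of type $i$ at $(x,z)$, $x\in R_{n,i}$.
- *Free crossings.* For $z\in O_*$: the action $L_1$ at $(x,z)$, $x\in D$, and all diffusive actions at $(x,z)$, $x\in S$.
- *Transport.* The action $\partial_s$ at $(y,s,z)$ when $s=0$, when $1\le s\le2$, and when $4\le s\le5$ with $y=0$.
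- *Recording.* The actions $\partial_s\pm\partial_z$ at $(y,s,z+(s-2)(\theta_kz-z))$, for $y\in B_k$ and $2\le s\le3$.
- *Resetting.* The actions $\partial_s+v\cdot\nabla_y$ at $(y,s,z)$, for $3\le s\le4$.

The $O_n$ are clopen in $\Sigma$, and the sets $R_{n,i}$ with $i\ge2$ lie in neighborhoods shrinking to $S$. So, even after taking the closure, type $i$ is allowed only on $R_{n,i}$ when $z\in O_n$, and types $i\ge2$ are allowed only on $S$ when $z\in O_*$.

An $r$-torus embeds as a hypersurface in $\mathbb R^{r+1}$, so $\mathcal M$ is diffeomorphic to an open subset of $\mathbb R^d$. Transfer the generators to that subset. Multiply them by $\chi^2$, where $\chi$ is smooth, compactly supported in the subset, and equal to one on the projection of the compact set $\Gamma$. This defines $\sigma$ and $b$. Choose a smooth $c\ge0$ with zero set $\Gamma$ that tends to infinity at infinity.

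Step 2 produces a feasible measure carried by $\Gamma$. The optimal measures are then exactly the feasible measures carried by $\Gamma$, and we may continue to compute on $\mathcal M$.

*Step 2: the value is zero.* Take $\Pi$ from Lemma 3.3. To $z\in O_n$ assign the crossing $(\nu^n,\omega^n,e^n)$, and to $z\in O_*$ assign $(\nu^*,\omega^*,e^*)$. Place this crossing on $D\times\{z\}$. Use type $i$ on $\nu_i$, with equal weights on the actions of type $q$, and use $\partial_s$ on $\omega$, placed at $s=0$.

For $y\in B_k$, the last three rules give a piecewise linear path from $(y,1,z)$ to $(0,5,\theta_kz)$ whose velocity is a mixture of allowed actions. Add the state–action occupation measures of these paths, weighted by the exit measure. Finally, integrate against $\Pi(dz)$.

The resulting measure is carried by $\Gamma$, and is finite by Lemma 3.1(i). By (7) and Lemma 3.3(ii), it integrates $Af$ to
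$$\int\Big[\sum_kp_\Pi(k|z)f(0,0,\theta_kz)-f(0,0,z)\Big]\Pi(dz)=0.$$
Its normalization is feasible and has cost zero.

*Step 3: an optimal measure outside the slab.* Let $\mu$ be any feasible measure carried by $\Gamma$. For $1<s<5$, every allowed action is deterministic and has unit speed in $s$. There $\mu_E$ solves a continuity equation with time variable $s$ and bounded velocity. By the superposition principle [2, Theorem 8.2.1], a nonnegative solution of such an equation is the family of time marginals of a finite measure $P$ on integral curves $s\mapsto(y(s),z(s))$, $1\le s\le5$.

Along $P$-a.e. curve, $y$ is constant on $[1,3]$ and zero on $[4,5]$, while $z$ is constant and lies in $K$ on each of $[1,2]$ and $[3,5]$. If $y(1)\in B_k$, then on $[2,3]$
$$z(s)=\zeta(s)+(s-2)\big(\theta_k\zeta(s)-\zeta(s)\big),\qquad\zeta(s)\in K.$$
The right side is an affine function of $\zeta$ with slope at least $4^{-k}$. So $\zeta$ is continuous, and hence constant. Thus
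$$y(1)\in B_k\quad\Longrightarrow\quad z(5)=\theta_kz(1).\tag{13}$$
For Borel $C\subset K$, put $\Pi(C)=P\{z(5)\in C\}$ and $e_C=P\{y(1)\in\cdot\,,\ z(1)\in C\}$.

*Step 4: an optimal measure inside the slab.* Restrict $\mu$ to $z\in C$. Let $\nu_{C,i}$ be the $x$-marginal of its part of type $i$. Let $\omega_C$ and $\omega_C'$ be the $y$-marginals of its parts with action $\partial_s$ on $s=0$ and on $s=1$.

First let $C$ be clopen in $K$. Use the test function $f(x)\varphi(z)$, where $f\in C^\infty(D)$ is extended with support in $-1<s<2$, and $\varphi$ is smooth, locally constant near $K$ and equal to $1_C$ on $K$. By Step 3, we obtain (7) for $(\nu_C,\omega_C,e_C)$ with $\kappa=\Pi(C)$, but with the extra term $\int\partial_sf(y,1)\,\omega_C'(dy)$ on the left. Every term is a measure in $C$, so the identity extends to all Borel $C$.

Now take $f=\delta\psi((s-1)/\delta)$, where $\psi$ is smooth and convex, vanishes on $(-\infty,-1]$ and has $\psi'(0)=1$. For small $\delta$, the left side is at least $\omega_C'(\mathbb T)$ and the right side is $O(\delta)$. Hence $\omega_C'=0$, and $(\nu_C,\omega_C,e_C)$ is a crossing of mass $\Pi(C)$.

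*Step 5: the record determines the types.* If $\Pi(K)=0$, then $P=0$, and Lemma 3.1(i) gives $\mu=0$, which is impossible. We may therefore rescale $\mu$ so that $\Pi(K)=1$.

The measure $e_K$ has a density, so $y(1)$ lies in some cell for $P$-a.e. curve. By (13),
$$\Pi(\theta_kC)=e_C(B_k),\qquad\Pi\Big(\bigcup_k\theta_kC\Big)=e_C(\mathbb T)=\Pi(C).$$
Iterating the second identity from $C=K$ shows that $\Pi$ is carried by $\Sigma$. The same identity shows that $\Pi$ is $T$-invariant.

For $C\subset O_n$, the crossing follows pattern $n$, so $e_C=\Pi(C)e^n$ by Lemma 3.2(i). Thus (11) holds. Lemma 3.3(ii) gives $\Pi(O_*)\ge1/2$ and
$$e_C(B_k)=\Pi(C)\,e^*(B_k),\qquad C\subset O_*,\ k\ge1.$$
For these $C$, the measures $\nu_{C,i}$ with $i\ge2$ are carried by $S$. Lemma 3.1(ii) yields $\nu_{C,i}=\Pi(C)\nu_i^*$ on $S$ for all $i$. Hence, on $S\times O_*$, the part of $\mu$ of type $i$ has state marginal $\nu_i^*\otimes\Pi$.

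*Step 6: all actions of type $q$ occur.* Let $\mu_l$ be the state marginal of the part of $\mu$ with action $L_q+v_l\cdot\nabla_z$. Fix $w\in\mathbb R^{d-r}$ and a clopen $C\subset K$. By partitioning $K$ into small clopen pieces, we find smooth $\varphi_\delta$ with $|\varphi_\delta|\le\delta$ and $\nabla\varphi_\delta=1_Cw$ on $K$.

Test with $f(x)\varphi_\delta(z)$, where $f$ is supported in the interior of $D$, and let $\delta\to0$. This gives $\sum_l(v_l\cdot w)\int f1_C\,d\mu_l=0$. Hence $\sum v_l\mu_l=0$, so all the $\mu_l$ are equal.

The set $S^*\times O_*$ has positive $\mu_E$-measure and contains no atoms. By Lemma 3.2(ii) and Steps 5 and 6, at almost every point of it the support of $\eta$ is exactly the set of diffusive actions. Their covariances have a common range of dimension $r$, so $\bar a$ has rank $r$ there. ■

*Proof of Theorem 1.2(b):* If $d+m+1\ge d(d+1)/2$, use Example 3.1. Otherwise $d\ge3$. Use Theorem 3.4 with $r=d-1$ and the trivial constraints $F_i=0$, $\lambda_i=0$. Then $r(r+1)/2+d=d(d+1)/2$. ■

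## IV. Concluding Remarks

Under Condition 1.1, the largest number of actions that an optimal stationary feedback control can be forced to mix is $\max\{d(d+1)/2,\ d+m+1\}$. In Theorem 2.3 the constraints affect the bound only at atoms of the state distribution. Away from the atoms, the bound $r(r+1)/2+d$ is attained for every rank $2\le r\le d-1$. We make no claim of sharpness for the non-atomic bounds at the other ranks.

The lower bounds concern stationary solutions, which are the ones the linear program describes. They do not exclude a nonstationary solution that attains the value with fewer actions. Lemma 3.3 depends on stationarity, so the construction does not settle the corresponding question for discounted or finite-horizon costs.
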